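\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\DT}{\mathscr{D}_{T}}
\newcommand{\amp}[1]{\llbracket #1\rrbracket}
\newcommand{\nmin}{n_{\min}}

\begin{document}

\title{The Mean Field Limit of Multilayer Neural Networks without Boundedness:\\ Optimal Rates and Gaussian Concentration}
\author{Claude}
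\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen and extend the theorem of Nguyen and Pham that couples a multilayer neural network, trained by stochastic gradient descent, with its mean field limit. That theorem requires bounded activations, a bounded loss derivative and bounded inputs. It gives an unspecified polynomial rate, and its bound deteriorates with the largest width.

We allow activations of linear growth, the squared loss, weight decay and unbounded data, at any depth. We show that the mean field limit is well posed and that the coupling error is of order $\nmin^{-1/2}+\epsilon^{1/2}$, where $\nmin$ is the smallest hidden width and $\epsilon$ is the learning rate. There is no logarithmic factor and no condition on the other widths. For bounded data, sub-Gaussian initializations and independently sampled neurons, the error has a Gaussian tail at this scale. In that setting the two exponents left open by Nguyen and Pham are $c_{1}=1/2$ and $c_{2}=1$, and both values are optimal. For the rate, sub-Gaussianity can be replaced by polynomial moments of the weights together with all exponential moments of the root mean square weight of each neuron. If only some exponential moments are finite, no time-independent polynomial rate holds in general.
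\end{abstract}

\tableofcontents

\section{Introduction}

The mean field (MF) limit replaces the training of a wide neural network by a deterministic nonlinear evolution. Whatever is proved about this evolution reaches actual networks only through an approximation theorem. The hypotheses of that theorem decide which networks the theory describes, and its error bound decides how wide they must be. For two layers, quantitative theorems of this kind go back to \cite{MMN18,MMM19}. Our subject is the approximation theorem at arbitrary depth.

\subsection{Multilayer MF limit: what is known}

Nguyen and Pham \cite{NP23} label the neurons of each layer by points of a fixed probability space and treat the weights as functions of the labels. They call this structure a \emph{neuronal embedding}. A network of widths $n_{1},\dots,n_{L-1}$ arises by sampling labels, and the MF limit is a system of ODEs for the weight functions. Let $\DT$ be the root mean square distance, up to time $T$, between the weights trained by stochastic gradient descent (SGD) with learning rate $\epsilon$ and the MF weights at the sampled labels.

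\begin{thm}[{\cite[Section 4.2]{NP23}, informal}]\label{thm:NP}
Suppose that the activations, the loss derivative and the inputs are bounded, and that the initialization is sub-Gaussian. There are $c_{1}\in(0,1/2)$ and $c_{2}\in(0,1/52)$ such that, for large $\nmin$ and small $\epsilon$,
\[
\PP\Big(\DT\geq K\big(\nmin^{-c_{1}}+\epsilon^{c_{1}}\big)\sqrt{\log(n_{\max}^{2}/\delta+e)}\Big)\leq2\delta+KLn_{\max}\exp(-K\nmin^{c_{2}}).
\]
\end{thm}

The problem of finding explicit exponents is posed in \cite{NP23}. The scale $n^{-1/2}$ is known in two special cases. For bounded initial weights beyond the first layer, \cite[Section 4.2]{NP23} reports a bound of the same form with $c_{1}=1/2$. For sub-Gaussian weights, Pham and Nguyen \cite{PN21} prove a fluctuation expansion at this scale. It concerns gradient flow on fully-connected networks of equal widths, with Lipschitz second derivatives, and it keeps all three boundedness conditions.

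\subsection{Unbounded networks: the difficulty and our contributions}

The boundedness conditions exclude softplus, GELU and SiLU activations, the squared loss, and Gaussian inputs. Even under these conditions, the dynamics is not Lipschitz in the mean square sense. The update of a neuron $j$ responds to an error in its own weights with a gain proportional to the size $a_{j}$ of those weights. In \cite{NP23} the weights are truncated at a level $B$, and every neuron is charged the worst amplification $e^{KB}$. Since $B$ has to grow with the width, the rate is lost.

We instead apply Gronwall's inequality to each neuron separately. A perturbation of size $s$ moves neuron $j$ by at most $e^{Ka_{j}}s$. The neuron also never moves by more than $Ka_{j}$, even when the activations are unbounded. The error is therefore governed by
\begin{equation}\label{eq:intro}
\Big(\frac{1}{n}\sum_{j=1}^{n}\min\big(a_{j},\,e^{Ka_{j}}s\big)^{2}\Big)^{1/2}.
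\end{equation}
The second entry of the minimum makes \eqref{eq:intro} of order $s$. The first gives it Gaussian tails when $a_{j}$ is sub-Gaussian, although $e^{Ka_{j}}$ may then be heavy-tailed. This leads to the following results.

\begin{itemize}
\item \textbf{(Sections \ref{sec:framework} and \ref{sec:existence})} We relax the structural assumptions of \cite{NP23} to allow linear growth and unbounded data, and we prove that the MF ODEs are well posed. The solution is global for SGD on fully-connected networks with a non-negative loss.
\item \textbf{(Section \ref{sec:main})} We prove that $\DT$ is of order $\nmin^{-1/2}+\epsilon^{1/2}$ for all widths and learning rates (Theorem \ref{thm:main}). For bounded data, sub-Gaussian initializations and independent labels,
\[
\PP(\DT\geq u)\leq2\exp\Big(-\frac{u^{2}}{K(\nmin^{-1}+\epsilon)}\Big),\qquad0<u\leq1.
\]
In particular, for independent labels Theorem \ref{thm:NP} holds with $c_{1}=1/2$, $c_{2}=1$, a constant depending on $T$ and $L$, and no $n_{\max}$ (Corollary \ref{cor:exponents}). The same bounds hold for the output function.
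\item \textbf{(Section \ref{sec:optimal})} We show that the Gaussian tail, both exponents, and the exponential moment condition cannot be improved within the framework.
\end{itemize}

Section \ref{sec:discussion} compares these results with the literature and lists their limitations. The appendices contain the proofs of the intermediate statements.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. Products bind more tightly than $\wedge$. All weights and signals take values in separable Hilbert spaces with norm $|\cdot|$, and all maps are measurable. For a random variable $Y$ we set $\M_{p}[Y]=\E[|Y|^{p}]^{1/p}$ and
\[
\|Y\|_{\psi_{k}}=\inf\{s>0:\ \E\exp(|Y|^{k}/s^{k})\leq2\},\qquad k=1,2.
\]
The norm $\|Y\|_{\psi_{2}}$ is equivalent to $\sup_{p\geq2}p^{-1/2}\M_{p}[Y]$, and $\|YY'\|_{\psi_{1}}\leq\|Y\|_{\psi_{2}}\|Y'\|_{\psi_{2}}$ for real $Y,Y'$.

The value of the constant $K\geq1$ may differ between occurrences. It may depend on the depth, on the constants and moment bounds in the assumptions, and on the numbers $T$ and $R$ when these are present. It has no other dependence on the ambient spaces, and none on the widths or on $\epsilon$.

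\section{A Framework with Unbounded Signals}\label{sec:framework}

The model in this section is that of \cite{NP23}. The assumptions are weaker.

\subsection{Forward and backward passes}

Fix $L\geq2$. An \emph{ensemble} is a family of probability spaces $(\Omega_{i},Q_{i})$, $i\in[L]$, with $\Omega_{L}=\{1\}$. The points of $\Omega_{i}$ are the \emph{neurons} of layer $i$. A \emph{parameter} $W$ consists of the blocks $w_{1}$ on $\Omega_{1}$ and, for $2\leq i\leq L$, $w_{i}$ on $\Omega_{i-1}\times\Omega_{i}$ and $b_{i}$ on $\Omega_{i}$. An \emph{entry} of $W$ is the value of one block at one point.

Let $z=(x,y)$ be a data point. For $2\leq i\leq L$, $c'\in\Omega_{i-1}$ and $c\in\Omega_{i}$, write
\[
U_{i}(c',c)=\big(\Delta_{i}^{H}(c),\,w_{i}(c',c),\,b_{i}(c),\,H_{i}(c),\,H_{i-1}(c')\big).
\]
The \emph{signals} of $W$ at $z$ are defined recursively by three integral equations,
\begin{align}
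H_{i}(c) & =\int\phi_{i}\big(w_{i}(c',c),b_{i}(c),H_{i-1}(c')\big)\,Q_{i-1}(dc'),\label{eq:forward}\\
\Delta_{i-1}^{H}(c') & =\int\sigma_{i-1}^{H}\big(U_{i}(c',c)\big)\,Q_{i}(dc),\label{eq:backward}\\
\Delta_{i}^{b}(c) & =\int\sigma_{i}^{b}\big(U_{i}(c',c)\big)\,Q_{i-1}(dc'),\label{eq:bias}
\end{align}
and by the pointwise equations
\begin{equation}\label{eq:pointwise}
\begin{gathered}
H_{1}=\phi_{1}(w_{1},x),\qquad\hat{y}=\phi_{L+1}(H_{L}),\qquad\Delta_{L}^{H}=\sigma_{L}^{H}(y,\hat{y},H_{L}),\\
\Delta_{i}^{w}=\sigma_{i}^{w}(U_{i}),\qquad\Delta_{1}^{w}=\sigma_{1}^{w}(\Delta_{1}^{H},w_{1},x).
\end{gathered}
\end{equation}
The output is $\hat{y}=\hat{y}(x;W)$. The update $\Delta(z;W)=\{\Delta_{1}^{w},\Delta_{i}^{w},\Delta_{i}^{b}\}$ has the same blocks as $W$.

\subsection{Neural network and mean field limit}

Each block has its own real learning rate schedule. We write $\xi(t)\Delta$ for the blockwise product. Let $Z=(X,Y)$ and $z_{0},z_{1},\dots$ be independent samples from the data distribution.

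The \emph{neural network} of widths $n_{1},\dots,n_{L-1}$ and $n_{L}=1$ uses the ensemble $\Omega_{i}=[n_{i}]$ with uniform measures. It evolves by
\[
\bW(k+1)=\bW(k)-\epsilon\,\xi(k\epsilon)\,\Delta(z_{k};\bW(k)),\qquad\epsilon\in(0,1].
\]
The \emph{MF limit} uses a general ensemble $(\Omega_{i},P_{i})$ and solves the MF ODEs
\begin{equation}\label{eq:MF}
W(t)=W^{0}-\int_{0}^{t}\xi(s)\,\E_{Z}[\Delta(Z;W(s))]\,ds.
\end{equation}

\subsection{Preliminaries}

Fix $\gamma\in\{0,1\}$ and a function $\Lambda(z)\geq1$ such that $\Lambda(Z)$ has finite moments of all orders. When a function is evaluated at two sets of arguments, primed and unprimed, the prefix $\delta$ denotes a difference. Thus $\delta w=w-w'$ and $\delta\phi_{i}=\phi_{i}(w,b,h)-\phi_{i}(w',b',h')$. The data point is the same in both evaluations. We abbreviate
\[
\mathsf{w}=1+|w|+|w'|+|b|+|b'|,\qquad\mathsf{d}=1+|\Delta|+|\Delta'|,\qquad\mathsf{h}=1+\gamma|h|+\gamma|h'|.
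\]
The next three assumptions are in force throughout, for almost every $z$.

\begin{assumption}[Schedules]\label{as:lr}
The learning rate schedules are $K$-bounded and $K$-Lipschitz.
\end{assumption}

\begin{assumption}[Forward pass]\label{as:forward}
We have $|\delta\phi_{1}|\leq K\Lambda(z)|\delta w|$ and $\gamma|\phi_{1}(0,x)|\leq K\Lambda(z)$, and $\phi_{L+1}$ is $K$-Lipschitz. For $2\leq i\leq L$,
\[
|\phi_{i}(w,b,h)|\leq K(1+|w|+|b|)(1+\gamma|h|),\qquad|\delta\phi_{i}|\leq K\mathsf{w}|\delta h|+K\mathsf{h}(|\delta w|+|\delta b|).
\]
\end{assumption}

\begin{assumption}[Backward pass]\label{as:backward}
At the two ends of the network,
\begin{align*}
|\sigma_{1}^{w}(\Delta,w,x)| & \leq K\Lambda(z)(1+|\Delta|+|w|), & |\delta\sigma_{1}^{w}| & \leq K\Lambda(z)(|\delta\Delta|+|\delta w|),\\
|\sigma_{L}^{H}(y,\phi_{L+1}(h),h)| & \leq K\Lambda(z)(1+|h|), & |\delta\sigma_{L}^{H}| & \leq K(|\delta\hat{y}|+|\delta h|).
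\end{align*}
For $2\leq i\leq L$ and $\sigma\in\{\sigma_{i}^{w},\sigma_{i}^{b}\}$, with arguments $(\Delta,w,b,g,h)$,
\begin{align*}
|\sigma| & \leq K(1+|\Delta|+|b|)(1+\gamma|h|)+K|w|,\\
|\delta\sigma| & \leq K\mathsf{d}|\delta h|+K\mathsf{h}(|\delta\Delta|+|\delta b|+|\delta g|)+K|\delta w|,\\
|\sigma_{i-1}^{H}| & \leq K(1+|\Delta|)(1+|w|+|b|),\\
|\delta\sigma_{i-1}^{H}| & \leq K\mathsf{w}|\delta\Delta|+K\mathsf{d}(|\delta w|+|\delta b|)+K\mathsf{d}\mathsf{w}(|\delta g|+|\delta h|).
\end{align*}
\end{assumption}

We speak of the \emph{bounded regime} if moreover $\gamma=0$, $\Lambda=1$, $|\sigma_{L}^{H}|\leq K$, and $|\sigma_{i}^{w}|,|\sigma_{i}^{b}|\leq K(1+|\Delta|)$ for all $i$. Every model that satisfies Assumptions 1--3 of \cite{NP23} is in the bounded regime. The following standard model in general is not.

\begin{example}[Fully-connected networks with unbounded activations]\label{ex:FC}
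Let $x,w_{1}\in\mathbb{R}^{d}$, and let all other quantities be real. Suppose that the activations $\varphi_{i}$ have bounded Lipschitz derivatives, and that the loss $\mathcal{L}(y,\hat{y})\geq0$ has a derivative $\partial_{2}\mathcal{L}$ that is $K$-Lipschitz in $\hat{y}$. Take non-negative schedules. SGD with weight decay $\vartheta\in[0,K]$ corresponds to
\begin{gather*}
\phi_{1}=\langle w,x\rangle,\qquad\phi_{i}=w\varphi_{i-1}(h)+b,\qquad\phi_{L+1}=h,\qquad\sigma_{L}^{H}=\partial_{2}\mathcal{L}(y,\hat{y}),\\
\sigma_{i-1}^{H}=\Delta w\varphi_{i-1}'(h),\qquad\sigma_{i}^{w}=\Delta\varphi_{i-1}(h)+\vartheta w,\qquad\sigma_{i}^{b}=\Delta,\qquad\sigma_{1}^{w}=\Delta x+\vartheta w.
\end{gather*}
We assume that $|x|+|\partial_{2}\mathcal{L}(y,0)|+\mathcal{L}(y,0)\leq K\Lambda(z)$. Then Assumptions \ref{as:forward} and \ref{as:backward} hold with $\gamma=1$. This covers softplus, GELU, SiLU, ELU and linear activations, the squared loss, and Gaussian data. For the squared loss and bounded data one can take $\Lambda=1$.
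\end{example}

We measure parameters neuron by neuron. The \emph{incoming} and \emph{outgoing} weights of $c\in\Omega_{i}$ are the functions $w_{i}(\cdot,c)$, if $i\geq2$, and $w_{i+1}(c,\cdot)$, if $i<L$. Define
\[
N(W)(c)=|b_{i}(c)|+\|w_{i}(\cdot,c)\|_{L^{2}(Q_{i-1})}+\|w_{i+1}(c,\cdot)\|_{L^{2}(Q_{i+1})}.
\]
For $i=1$ the first two terms are replaced by $|w_{1}(c)|$, and for $i=L$ the last term is absent. The map $N$ is subadditive and monotone in the norms of the entries. For a function $f$ on the set of all neurons, let
\[
\|f\|_{(i)}=\|f\|_{L^{2}(Q_{i})},\qquad\|f\|^{2}=\sum_{i=1}^{L}\|f\|_{(i)}^{2}.
\]
We regard $H$ and $\Delta^{H}$ as such functions. We put $\|W\|=\|N(W)\|$, which lies between $1$ and $3\sqrt{L}$ times the largest $L^{2}$ norm of a block.

For a trajectory, $W_{t}^{*}=\sup_{s\leq t}|W(s)|$ is taken entry by entry. A \emph{solution} on $[0,T]$ is a trajectory with continuous entries and $\|W_{T}^{*}\|<\infty$ that satisfies \eqref{eq:MF} at almost every entry. Finally, $K_{z}$ denotes a quantity of the form $K\Lambda(z)^{m}$, where $m$ depends only on $L$.

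\section{Well-Posedness of the MF ODEs}\label{sec:existence}

\begin{thm}\label{thm:existence}
Suppose that $\|e^{\lambda N(W^{0})}\|<\infty$ for some $\lambda>0$. Then \eqref{eq:MF} has a unique solution on a maximal interval $[0,T_{\max})$ with $T_{\max}>0$. If $T_{\max}<\infty$, then $\|W(t)\|$ is unbounded on this interval.

In the bounded regime and in Example \ref{ex:FC}, we have $T_{\max}=\infty$. In these two cases $\sup_{t\leq T}\|W(t)\|$ is bounded in terms of $T$, $L$, $\|W^{0}\|$ and the constants and moments in the assumptions.
\end{thm}

Three lemmas are needed, here and in Section \ref{sec:main}. They are proved in Appendix \ref{app:existence}. The first says that the update of a neuron is at most linear in the size of that neuron.

\begin{lem}\label{lem:size}
On any ensemble, suppose that $\alpha\geq1+N(W)$ and $\|\alpha\|\leq R$. Then the signals of $W$ satisfy
\begin{equation}\label{eq:size}
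1+\gamma|H|+|\Delta^{H}|\leq K_{z}\alpha,
\end{equation}
as well as $|\Delta_{1}^{w}|,|\Delta_{i}^{b}|\leq K_{z}\alpha$ and $|\Delta_{i}^{w}(c',c)|\leq K_{z}(\alpha(c')\alpha(c)+|w_{i}(c',c)|)$. In particular, $N(\Delta(z;W))\leq K_{z}\alpha$.
\end{lem}

The second lemma compares exact signals with approximate ones. Let $r\geq0$ be a function on the neurons. We say that $(H',\hat{y}',\Delta'^{H},\Delta')$ are \emph{signals for $W'$ with defect $r$} if they satisfy \eqref{eq:pointwise} exactly, and if in each of \eqref{eq:forward}--\eqref{eq:bias} the two sides differ by at most the value of $r$ at the neuron on the left-hand side.

\begin{lem}\label{lem:perturb}
On any ensemble, suppose that $\alpha\geq1+N(W)+N(W')$, $\|\alpha\|\leq R$ and $D\geq N(W-W')$. Consider the signals of $W$, and signals for $W'$ with defect $r$ that satisfy \eqref{eq:size}. Set
\[
\Gamma=\|D\|+\|r\|,\qquad v=\alpha\wedge\alpha(D+r+\alpha\Gamma),\qquad G=\Gamma+\|v\|.
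\]
Then
\begin{align}
|H-H'| & \leq K_{z}(D+r+\alpha\Gamma),\label{eq:pertH}\\
N(\Delta-\Delta') & \leq K_{z}\big(\alpha(D+r)+\alpha^{2}G\big).\label{eq:pertD}
\end{align}
For \eqref{eq:pertH} it suffices that $r$ bounds the defect in \eqref{eq:forward}.
\end{lem}

It matters that a neuron's own error $D$ is multiplied in \eqref{eq:pertD} by only the first power of $\alpha$. The third lemma bounds a solution by its initial condition.

\begin{lem}\label{lem:apriori}
Let $W$ be a solution on $[0,T]$ and let $a\geq1+N(W^{0})$. Suppose that $\|a\|\leq R$ and $\sup_{t\leq T}\|W(t)\|\leq R$. Let $B$ be the family whose entries are
\[
B(c',c)=a(c')a(c)+|w_{i}^{0}(c',c)|
\]
in the blocks $w_{i}$, $i\geq2$, and $a(c)$ in the blocks $w_{1}$ and $b_{i}$. Then $N(B)\leq Ka$, and for $s,t\leq T$, entry by entry,
\[
W_{T}^{*}\leq KB,\qquad|\Delta(z;W(t))|\leq K_{z}B,\qquad|W(t)-W(s)|\leq KB|t-s|.
\]
The signals of $W(t)$ satisfy \eqref{eq:size} with $\alpha=a$, and $H(c)$ is $K_{z}a(c)$-Lipschitz in $t$.
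\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
Let $a=1+N(W^{0})$.

\paragraph{Step 1: A weighted contraction.}
Fix $M\geq1$, a time $t_{0}$, and a parameter $V^{0}$ with $1+N(V^{0})\leq Ma$. Let $\mathcal{X}$ be the set of trajectories $V$ on $[0,\tau]$ with continuous entries and $1+N(V_{\tau}^{*})\leq2Ma$. Define
\[
F(V)(t)=V^{0}-\int_{0}^{t}\xi(t_{0}+s)\,\E_{Z}[\Delta(Z;V(s))]\,ds.
\]
In this step $K_{M}$ may depend on $M$ and $\|a^{2}\|$, but not on $t_{0}$ or $V^{0}$. By Lemma \ref{lem:size}, $1+N(F(V)_{\tau}^{*})\leq(M+K_{M}\tau)a$. So $F$ preserves $\mathcal{X}$ when $\tau$ is small.

For $V,V'\in\mathcal{X}$, let $D(t)=N((V-V')_{t}^{*})$, and let $\tilde{D}(t)$ be the same quantity for $F(V),F(V')$. Apply Lemma \ref{lem:perturb} with $r=0$ and $\alpha=4Ma$. Since $v\leq\alpha D+\alpha^{2}\Gamma$, we have $G\leq K_{M}\|aD\|$, and therefore
\[
\tilde{D}(t)\leq K_{M}\int_{0}^{t}\big(aD(s)+a^{2}\|aD(s)\|\big)\,ds.
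\]
Fix this value of $K_{M}$, put $\beta=4K_{M}$, and define
\[
\bar{D}=\sup_{t\leq\tau}e^{-\beta ta}D(t),\qquad\operatorname{dist}(V,V')=\|ae^{\beta\tau a}\bar{D}\|.
\]
For small $\tau$ this is a finite metric on $\mathcal{X}$, and it dominates $\|aD(\tau)\|$. A Cauchy sequence thus has a subsequence that converges uniformly in time at almost every entry. Fatou's lemma then shows that $\mathcal{X}$ is complete. The integral inequality gives
\[
e^{-\beta ta}\tilde{D}(t)\leq\bar{D}/4+K_{M}\tau a^{2}\operatorname{dist}(V,V').
\]
Hence $F$ has Lipschitz constant at most $1/4+K_{M}\tau\|a^{3}e^{\beta\tau a}\|$. This is at most $1/2$ for a sufficiently small $\tau=\tau(M)>0$. So $F$ has exactly one fixed point in $\mathcal{X}$.

\paragraph{Step 2: Uniqueness and continuation.}
By Lemma \ref{lem:apriori}, any two solutions on $[0,T]$ satisfy $1+N(W_{T}^{*})\leq Ma$ for a common $M$. Step 1, applied on consecutive intervals of length at most $\tau(M)$, shows that they agree. Suppose that $T_{\max}<\infty$ and that $\|W(t)\|$ stays bounded. Then one $M$ serves for all $T<T_{\max}$, and Step 1 extends the solution past $T_{\max}$, which is impossible.

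\paragraph{Step 3: Absence of blow-up.}
Consider the bounded regime, and suppose that $\|\Delta^{H}\|_{(i)}\leq K$ for all $t\leq T$ and almost all $z$. This is true for $i=L$. The bounds on $\sigma_{i}^{w}$ and $\sigma_{i}^{b}$ show that the blocks $w_{i}$ and $b_{i}$ of $W_{T}^{*}$ have $L^{2}$ norm at most $\|W^{0}\|+KT$. The growth bound on $\sigma_{i-1}^{H}$ and the Cauchy--Schwarz inequality then bound $\|\Delta^{H}\|_{(i-1)}$. Backward induction bounds $\|W_{T}^{*}\|$ in terms of $T$ and $\|W^{0}\|$.

Now consider Example \ref{ex:FC} on $[0,T]$ with $T<T_{\max}$. By Lemma \ref{lem:apriori}, the weights and the functions $H_{i}$ are Lipschitz in time. The integrands below are dominated by $K_{z}(1+|w_{i}^{0}|)^{2}$ times a polynomial in $a(c')$ and $a(c)$. We may therefore differentiate under the integrals for almost every $t$. Differentiate \eqref{eq:forward}, multiply by $\Delta_{i}^{H}$ and integrate. With $L^{2}$ inner products, the result is
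\[
\langle\Delta_{i}^{H},\partial_{t}H_{i}\rangle=\langle\Delta_{i}^{b},\partial_{t}b_{i}\rangle+\langle\Delta_{i}^{w}-\vartheta w_{i},\partial_{t}w_{i}\rangle+\langle\Delta_{i-1}^{H},\partial_{t}H_{i-1}\rangle.
\]
Also $\langle\Delta_{1}^{H},\partial_{t}H_{1}\rangle=\langle\Delta_{1}^{w}-\vartheta w_{1},\partial_{t}w_{1}\rangle$. Let
\[
\mathscr{L}(t)=\E_{Z}\mathcal{L}(Y,\hat{y}(X;W(t)))+\frac{\vartheta}{2}\sum_{i=1}^{L}\|w_{i}(t)\|_{L^{2}}^{2}.
\]
Summing the identities over $i$ and using $0\leq\xi\leq K$ gives
\[
\mathscr{L}'(t)=\langle\E_{Z}\Delta(Z;W(t)),\partial_{t}W(t)\rangle\leq-K^{-1}\|\partial_{t}W(t)\|^{2}.
\]
Since $\mathscr{L}\geq0$, we get $\|W(t)\|\leq\|W^{0}\|+\sqrt{Kt\mathscr{L}(0)}$, where $K$ depends only on $L$ and the schedules. Lemma \ref{lem:size} bounds $\mathscr{L}(0)$ in terms of $\|W^{0}\|$.
\end{proof}

\section{Main Result: Optimal Coupling of the Network and its MF Limit}\label{sec:main}

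\subsection{Sampling of neurons}

We use the coupling of \cite{NP23}. Fix a neuronal embedding, that is, an ensemble $(\Omega_{i},P_{i})$ together with a parameter $W^{0}$. Let $W$ be the MF limit. Draw labels $C_{i}(j)\sim P_{i}$, $j\in[n_{i}]$. Different layers are independent of each other and of the data. Within a layer $i<L$ we allow the weak dependence of \cite{NP23}: for every Hilbert-valued $f$ with $|f|\leq1$, almost surely,
\begin{equation}\label{eq:eta}
\Big|\E\big[f(C_{i}(j))\,\big|\,C_{i}(1),\dots,C_{i}(j-1)\big]-\int f\,dP_{i}\Big|\leq n_{i}^{-0.501}.
\end{equation}
Independent labels satisfy \eqref{eq:eta}.

Let $\bar{W}(t)$ be $W(t)$ evaluated at the labels. For instance, $\bar{w}_{i}(t,j',j)=w_{i}(t,C_{i-1}(j'),C_{i}(j))$. The network starts from $\bW(0)=\bar{W}(0)$, and the coupling error is
\[
\DT=\max_{\text{blocks}}\Big(\text{average over the entries of the block of }\ \sup_{t\leq T}|\bW(\lfloor t/\epsilon\rfloor)-\bar{W}(t)|^{2}\Big)^{1/2}.
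\]
This is the distance used in \cite{NP23}. We write $\nmin=\min_{i<L}n_{i}$.

\subsection{Main theorem}

We work under one of the following two assumptions.

\begin{assumption}[Moment setting]\label{as:moment}
The labels satisfy \eqref{eq:eta}. Every block of $W^{0}$ has finite moments of all orders, and $\|e^{\lambda N(W^{0})}\|<\infty$ for every $\lambda>0$.
\end{assumption}

\begin{assumption}[Sub-Gaussian setting]\label{as:gauss}
The labels are independent, $\Lambda=1$, and every block of $W^{0}$ has $\psi_{2}$ norm at most $K$.
\end{assumption}

By Jensen's inequality, a sub-Gaussian $W^{0}$ satisfies the moment conditions of Assumption \ref{as:moment}. So that assumption includes the whole setting of Theorem \ref{thm:NP}. It also admits heavy-tailed hidden weights. For example, if $\Omega_{i-1}=\Omega_{i}=[0,1)$ and $w_{i}^{0}(c',c)=f(c'+c\bmod1)$, this block contributes only constants to $N(W^{0})$, and $f$ may have a lognormal law.

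\begin{thm}\label{thm:main}
Let $T<T_{\max}$ and $R\geq\sup_{t\leq T}\|W(t)\|$. The following hold for all widths and all $\epsilon\in(0,1]$.
\begin{enumerate}
\item Under Assumption \ref{as:moment}, for each $p\geq2$ there is $K_{p}$, independent of the widths and of $\epsilon$, such that
\[
\M_{p}[1\wedge\DT]\leq K_{p}\big(\nmin^{-1/2}+\epsilon^{1/2}\big).
\]
\item Under Assumption \ref{as:gauss},
\[
\PP(\DT\geq u)\leq2\exp\Big(-\frac{u^{2}}{K(\nmin^{-1}+\epsilon)}\Big)\qquad\text{for all }u\in(0,1].
\]
\end{enumerate}
\end{thm}

By Theorem \ref{thm:existence}, every finite $T$ is allowed in the bounded regime and in Example \ref{ex:FC}, and $R$ is then controlled by the assumptions. The same estimates hold for the function computed by the network.

\begin{cor}\label{cor:output}
Both parts of Theorem \ref{thm:main} remain true when $\DT$ is replaced by
\[
\mathscr{O}_{T}=\E_{Z}\Big[\sup_{t\leq T}\big|\hat{y}(X;\bW(\lfloor t/\epsilon\rfloor))-\hat{y}(X;W(t))\big|^{2}\Big]^{1/2}.
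\]
\end{cor}

For comparison with Theorem \ref{thm:NP}, we restate the second part in the same form.

\begin{cor}\label{cor:exponents}
In the bounded regime and under Assumption \ref{as:gauss}, for every $T$, all widths, all $\epsilon\in(0,1]$ and all $\delta\in(0,1)$,
\begin{equation}\label{eq:exponents}
\PP\Big(\DT\geq K\big(\nmin^{-1/2}+\epsilon^{1/2}\big)\sqrt{\log(2/\delta)}\Big)\leq\delta+2Le^{-\nmin}.
\end{equation}
\end{cor}

In \cite{NP23} the dependence on $T$ and $L$ is placed in thresholds for $\nmin$ and $\epsilon$, and not in $K$. With that convention, \eqref{eq:exponents} gives every $c_{1}<1/2$.

\begin{rem}
In \cite[Section 5]{NP23}, networks with i.i.d.\ initial weights are realized by embeddings that depend on an integer $M$. The labels are independent samples conditioned on certain uniform indices in $[M]$ being distinct within each layer. Their law is within $\sum_{i}n_{i}^{2}/M$ of the independent one in total variation. Corollary \ref{cor:exponents}, and Theorem \ref{thm:main}(2) for Example \ref{ex:FC}, therefore apply with this extra term in the probability. The constants do not depend on $M$, which can be taken arbitrarily large.
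\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $p\geq2$ and put
\[
\rho=\sqrt{p(\nmin^{-1}+\epsilon)}.
\]
We treat the two settings together. \emph{Constants may depend on $p$ under Assumption \ref{as:moment}, but not under Assumption \ref{as:gauss}.} We first collect all sources of error in one random variable $\Xi$, which does not involve the trained network.

\paragraph{Sizes of neurons.}
We define functions $\kappa\geq a\geq1+N(W^{0})$ on the MF ensemble.
\begin{itemize}
\item Under Assumption \ref{as:moment}, let $a=1+N(W^{0})$. Let $\sqrt{\kappa(c)}$ be $a(c)$ plus the $L^{1002p}$ norms of the initial incoming and outgoing weights of $c$.
\item Under Assumption \ref{as:gauss}, let $a(c)=\kappa(c)$ be $1+N(W^{0})(c)$ plus the $\psi_{2}$ norms of the initial incoming and outgoing weights of $c$. By Lemma \ref{lem:sections}, $\|a\|_{\psi_{2}}\leq K$ on each layer.
\end{itemize}
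From here on, $N$ and $\|\cdot\|$ refer to the finite ensemble of the network, and $\|\cdot\|_{P}$ refers to the MF ensemble. On the finite ensemble, $a$, $\kappa$ and the family $B$ of Lemma \ref{lem:apriori} are evaluated at the labels. The function
\[
q=\big(N(\bar{W}(0))-3a\big)_{+}
\]
records the neurons whose sampled weights are much larger than their label predicts. For a constant $\lambda$ to be chosen and $f\geq0$, define, as in \eqref{eq:intro},
\[
\amp{f}=\|a\wedge e^{\lambda a}f\|.
\]
This functional is monotone and subadditive, and $\amp{\theta f}\leq\theta\amp{f}$ for $\theta\geq1$. For a constant $K_{1}$ to be chosen, let $\Theta=\sup_{s\geq0}(\amp{\kappa s}-K_{1}s)\geq0$. Then
\begin{equation}\label{eq:Theta}
\amp{s}\leq\amp{\kappa s}\leq K_{1}s+\Theta\qquad\text{for all numbers }s\geq0.
\end{equation}

\paragraph{Sampling errors and noise.}
Let $J=\lfloor T/\epsilon\rfloor$. For $0\leq l<J$, let $t_{l}$ be uniform on $[l\epsilon,(l+1)\epsilon)$, independently of each other and of everything else. Evaluate the MF signals of $W(t_{l})$ at $z_{l}$ at the labels, and call the resulting update $\bar{\Delta}_{l}$. On the finite ensemble these are signals for $\bar{W}(t_{l})$ with a defect $r_{l}$. Here $r_{l}$ is the sum, over \eqref{eq:forward}--\eqref{eq:bias}, of the norm of the difference between the MF integral and its empirical average. Define also
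\[
\mathcal{M}(t)=\bar{W}(0)-\epsilon\sum_{l<\lfloor t/\epsilon\rfloor}\xi(l\epsilon)\bar{\Delta}_{l}-\bar{W}(t),\qquad\mu=N(\mathcal{M}_{T}^{*}).
\]
The random times are borrowed from randomized Euler schemes; see \cite{KW17}. They occur only in the proof, where they merge the discretization error with the SGD noise.

Finally, for an exponent $m$ to be chosen, let $\omega_{l}=\epsilon\Lambda(z_{l})^{m}$ and $\nu=\mu+\sum_{l<J}\omega_{l}r_{l}$, and put
\[
\Xi=\big|\|a\|^{2}-\|a\|_{P}^{2}\big|+\Big|\sum_{l<J}(\omega_{l}-\E\omega_{l})\Big|+\|q\|+\Theta+\amp{\nu}+\sum_{l<J}\omega_{l}\big(\|r_{l}\|+\amp{r_{l}}\big).
\]

\begin{prop}\label{prop:stability}
There are constants $m$ and $\lambda$ with the following property. For every $K_{1}\geq1$ there is a constant $K_{2}\geq1$ such that $1\wedge\DT\leq K_{2}\Xi$ almost surely.
\end{prop}

\begin{prop}\label{prop:moments}
For any $m$ and $\lambda$ there is a constant $K_{1}\geq1$ such that $\M_{p}[\Xi]\leq K\rho$ whenever $\rho\leq1$.
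\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $m$ and $\lambda$ by Proposition \ref{prop:stability}, and then $K_{1}$ by Proposition \ref{prop:moments}. We obtain $\M_{p}[1\wedge\DT]\leq K\rho$ when $\rho\leq1$. The same bound is trivial when $\rho>1$. This proves the first part. Under Assumption \ref{as:gauss} the constant does not depend on $p$. Hence $\|1\wedge\DT\|_{\psi_{2}}\leq K(\nmin^{-1}+\epsilon)^{1/2}$, and Markov's inequality gives the second part.
\end{proof}

The two propositions and the two corollaries are proved in Appendix \ref{app:main}.

\section{Optimality of the Bounds}\label{sec:optimal}

The following examples all lie in the bounded regime and use independent labels. They show that our results are sharp as statements about the framework. A particular network may of course do better.

\begin{prop}\label{prop:lower}
Let all hidden widths equal $n$.
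\begin{enumerate}
\item There is a model satisfying Assumption \ref{as:gauss} such that, whenever $1/\epsilon$ is an integer and $u\in(0,1]$,
\[
\PP(\mathscr{D}_{1}\geq u)\geq K^{-1}\exp\Big(-\frac{Ku^{2}}{n^{-1}+\epsilon}\Big).
\]
\item There is a model satisfying Assumption \ref{as:gauss} for which \eqref{eq:exponents} fails if $2Le^{-n}$ is replaced by $K'\exp(-n^{c}/K')$ with $c>1$, whatever the constants $K$ and $K'$.
\item Let $\pi$ be a symmetric law on $\mathbb{R}$ such that $\int e^{\lambda|w|}\pi(dw)$ is finite for some $\lambda>0$ and infinite for some $\lambda=\lambda_{0}$. There is a two-layer model with $w_{1}^{0}=b_{2}^{0}=0$ and $w_{2}^{0}\sim\pi$ such that, for every $c\in(0,1/2)$, every integer $T>4\lambda_{0}/c$, and $\epsilon=1/n$,
\[
\limsup_{n\to\infty}\PP(\DT\geq n^{-c})=1.
\]
\end{enumerate}
\end{prop}

The third part applies, for example, to the Laplace law. Within this class of initializations, the best exponent valid for all models and all $T$ is thus $1/2$ when every exponential moment is finite, and $0$ otherwise.

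\begin{proof}
In all the examples the spaces are $\mathbb{R}$, the schedules equal $1$, and $w_{1}^{0}=b_{i}^{0}=0$. Only $w_{1}$ is trained, that is, $\sigma_{i}^{w}=\sigma_{i}^{b}=0$ for $i\geq2$.

Let $\chi(h)=\max(-1,h\wedge1)$. For parts 1 and 3 we take $L=2$, $\theta\in\{0,1\}$, and
\[
\phi_{1}=w,\quad\phi_{2}=w,\quad\phi_{3}=h,\quad\sigma_{2}^{H}=\chi(\hat{y})+y,\quad\sigma_{1}^{H}=\Delta+\theta|w|\chi(h),\quad\sigma_{1}^{w}=-\Delta.
\]
If $w_{2}^{0}$ and $Y$ are centered, the MF limit has $w_{1}\equiv0$. Let $g_{1},\dots,g_{n}$ be the sampled second-layer weights and let $\bar{g}$ be their mean. The network follows
\begin{equation}\label{eq:example}
\mathbf{w}_{1}(k+1,j)=\mathbf{w}_{1}(k,j)+\epsilon\big(\theta|g_{j}|\chi(\mathbf{w}_{1}(k,j))+\chi(\bar{g})+y_{k}\big).
\end{equation}

\paragraph{Part 1.}
Take $\theta=0$, standard Gaussian $g_{j}$, and uniform signs $y_{k}$. Then $\mathscr{D}_{1}\geq|\chi(\bar{g})+\bar{y}|$, where $\bar{y}$ is the mean of $1/\epsilon$ independent signs. The two summands are independent and symmetric, so
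\[
\PP(\mathscr{D}_{1}\geq u)\geq\tfrac{1}{2}\max\big(\PP(|\bar{g}|\geq u),\PP(|\bar{y}|\geq u)\big).
\]
For $u\leq1$, the standard lower bounds for Gaussian and binomial tails show that these probabilities are at least $K^{-1}e^{-Knu^{2}}$ and $K^{-1}e^{-Ku^{2}/\epsilon}$. It remains to note that $n\wedge\epsilon^{-1}\leq2/(n^{-1}+\epsilon)$.

\paragraph{Part 2.}
Take $L=3$, $P_{2}$ standard Gaussian, and $w_{2}^{0}(c_{1},c_{2})=w_{3}^{0}(c_{2},1)=c_{2}$. Let all $\phi_{i}$ vanish, and let $\sigma_{3}^{H}=1$, $\sigma_{2}^{H}=\sigma_{1}^{H}=\Delta w$ and $\sigma_{1}^{w}=\Delta$. Then $\Delta_{1}^{w}$ equals $1$ in the MF limit and $n^{-1}\sum_{j}C_{2}(j)^{2}$ in the network. Let $\epsilon=1/n$ and fix $u>16K^{2}$. For large $n$,
\[
\PP(\mathscr{D}_{1}\geq u)\geq\PP\big(C_{2}(1)^{2}\geq2un\big)\geq e^{-2un}.
\]
With $\delta=e^{-3un}$, the threshold in \eqref{eq:exponents} is at most $4K\sqrt{u}<u$. But $e^{-2un}>\delta+K'\exp(-n^{c}/K')$ for large $n$.

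\paragraph{Part 3.}
Take $\theta=1$, $Y=0$ and $g_{j}\sim\pi$ in \eqref{eq:example}. The exponential moment of order $\lambda_{0}$ is infinite, so there are arbitrarily large $u$ with $\pi(|w|\geq u)\geq e^{-2\lambda_{0}u}$. Let $u\to\infty$ through such values, and put $n=\lceil e^{2\lambda_{0}u/c}\rceil$. With probability tending to one, $|\bar{g}|\geq1/n$, and at least $n^{1-c}/2$ neurons have $|g_{j}|\geq u$. These two facts follow from the central limit theorem and Chebyshev's inequality.

For such a neuron, $x_{k}=\operatorname{sign}(\bar{g})\mathbf{w}_{1}(k,j)$ is non-decreasing and satisfies $x_{k+1}\geq x_{k}+\epsilon(u\chi(x_{k})+1/n)$. Suppose that $x_{nT}<1$. Since $\epsilon u\leq1$ for large $u$, we would have
\[
x_{nT}\geq\frac{(1+\epsilon u)^{nT}-1}{un}\geq\frac{2^{uT}-1}{un}.
\]
The right-hand side tends to infinity, because $T\log2>2\lambda_{0}/c$. Hence $x_{nT}\geq1$ for large $u$, and $\DT^{2}\geq n^{-c}/2\geq n^{-2c}$.
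\end{proof}

\section{Further discussions}\label{sec:discussion}

\subsection{Two-layer networks}

Dimension-free approximation bounds for two layers are proved in \cite{MMM19}. Concentration inequalities that are uniform in time are obtained in \cite{GNS26}, where unbounded activations are treated by confining the iterates to a compact set. Our bounds are for finite horizons, but they hold at any depth and need no such confinement.

Comparing particles with sampled copies of the limit is Sznitman's coupling \cite{Szn91}. Exponential moments have been used before to handle locally Lipschitz MF dynamics, for instance in \cite{BCC11}. There they enter through a truncation, at some cost in the rate.

\subsection{Multilayer networks}

MF limits for deep networks were also constructed in \cite{AOY19}, with untrained outer layers, and in \cite{SS22}, with the widths sent to infinity one at a time. A formulation for gradient descent on a finite training set is given in \cite{FLYZ20}. The model, the coupling and the distance $\DT$ used here are all due to \cite{NP23}. That paper also notes that its first preprint, which assumed bounded initial weights beyond the first layer, permitted faster growth of $\phi_{i}$ under additional conditions.

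For the rate, the closest work is \cite{PN21}. In its smooth and bounded setting it identifies the limiting fluctuation, which we do not attempt. Theorem \ref{thm:main} covers SGD, arbitrary width ratios, general learning rules and unbounded activations, losses and data, and it uses no second derivatives. It also gives a non-asymptotic tail bound. We know of no earlier result at the optimal rate for deep MF networks in which both the activations and the initial weights are unbounded.

\subsection{Other scalings}

Unbounded Lipschitz activations are allowed in the coupling theorem of \cite{AD26} for the maximal-update parametrization. Quantitative bounds for residual networks are proved in \cite{Chi25,CCM26}. These works concern different limits and a fixed number of training steps. Here the number of steps is $T/\epsilon$, and the constants are uniform as $\epsilon\to0$.

\subsection{Limitations}

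In Example \ref{ex:FC} the derivative of the activation must be Lipschitz, so ReLU is not covered. Our constants grow quickly with $T$ and $L$, and we have not optimized them. For labels that satisfy only \eqref{eq:eta}, we prove the optimal rate with polynomial tails of every order, and not with Gaussian tails. For such labels, Theorem \ref{thm:NP} still carries additional information when $\delta$ is smaller than every power of $\nmin^{-1}+\epsilon$.

\appendix

\section{Probabilistic tools}

We use two martingale inequalities from \cite[Section 3 and Theorem 4.1]{Pin94}.

\begin{thm}\label{thm:pinelis}
Let $d_{1},\dots,d_{J}$ be martingale differences in a separable Hilbert space, and let $S^{*}=\max_{k\leq J}|d_{1}+\dots+d_{k}|$. For $p\geq2$ there is $C_{p}$, depending only on $p$, such that
\begin{equation}\label{eq:burkholder}
\M_{p}[S^{*}]\leq C_{p}\Big(\sum_{l}\M_{p}[d_{l}]^{2}\Big)^{1/2}.
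\end{equation}
If the $d_{l}$ are independent, then for all $u,\beta>0$,
\[
\PP(S^{*}\geq u)\leq2\exp\Big(-\beta u+\sum_{l}\E\big[e^{\beta|d_{l}|}-1-\beta|d_{l}|\big]\Big).
\]
\end{thm}

If $\|d_{l}\|_{\psi_{1}}\leq1$ and $\beta\leq1/2$, each expectation in the last display is at most $2\beta^{2}$. Optimizing in $\beta$ and integrating the tail gives, for independent $d_{l}$ and an absolute constant $C$,
\begin{equation}\label{eq:bernstein}
\M_{p}[S^{*}]\leq C\big(\sqrt{pJ}+p\big)\max_{l}\|d_{l}\|_{\psi_{1}}.
\end{equation}

For a Hilbert-valued function $f$ on $\Omega_{i}$, define the sampling error
\[
\mathcal{S}f=\frac{1}{n_{i}}\sum_{j=1}^{n_{i}}f(C_{i}(j))-\int f\,dP_{i}.
\]
It vanishes when $i=L$.

\begin{lem}\label{lem:sampling}
Let $i<L$ and $p\geq2$. If the labels are independent and $p\leq n_{i}$, then $\M_{p}[\mathcal{S}f]\leq C\sqrt{p/n_{i}}\,\|f\|_{\psi_{1}}$. If they satisfy \eqref{eq:eta}, then $\M_{p}[\mathcal{S}f]\leq C_{p}n_{i}^{-1/2}\|f\|_{L^{501p}}$.
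\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:bernstein}. For the second, normalize $\|f\|_{L^{501p}}=1$. Let $f_{j}$ be the conditional expectation of $f(C_{i}(j))$ given the earlier labels. By \eqref{eq:burkholder}, the average of $f(C_{i}(j))-f_{j}$ has $L^{p}$ norm at most $2C_{p}n_{i}^{-1/2}$. Next split $f$ at the level $\ell=n_{i}^{0.001}$ and apply \eqref{eq:eta} to the bounded part:
\[
\M_{p}\Big[f_{j}-\int f\,dP_{i}\Big]\leq\ell n_{i}^{-0.501}+2\|f\mathbf{1}_{|f|>\ell}\|_{L^{p}}\leq n_{i}^{-1/2}+2\ell^{-500}=3n_{i}^{-1/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sections}
If $\|f\|_{\psi_{2}}\leq1$ on a product probability space, then the function $c\mapsto\|f(c,\cdot)\|_{\psi_{2}}$ has $\psi_{2}$ norm at most an absolute constant.
\end{lem}

\begin{proof}
Let $Y(c)=\E_{C'}\exp(|f(c,C')|^{2})\geq1$ and $\theta(c)=1+\log_{2}Y(c)$. Jensen's inequality gives $\E_{C'}\exp(|f(c,C')|^{2}/\theta(c))\leq Y(c)^{1/\theta(c)}\leq2$. So $\|f(c,\cdot)\|_{\psi_{2}}^{2}\leq\theta(c)$. Finally $\E2^{\theta}=2\E Y\leq4$.
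\end{proof}

\section{Remaining proofs for Section \ref{sec:existence}}\label{app:existence}

\subsection{Proof of Lemma \ref{lem:size}}

\begin{proof}
Assumption \ref{as:forward} gives $1+\gamma|H_{1}|\leq K_{z}\alpha$. For $i\geq2$, the Cauchy--Schwarz inequality gives
\[
|H_{i}(c)|\leq K\alpha(c)\big\|1+\gamma|H|\big\|_{(i-1)}.
\]
By induction, $|H_{i}|\leq K_{z}\alpha$ for $i\geq2$. At the output neuron $\alpha\leq R$, so $|\Delta_{L}^{H}|\leq K_{z}$. Next, for $c\in\Omega_{i-1}$,
\[
|\Delta_{i-1}^{H}(c)|\leq K\big\|1+|\Delta^{H}|\big\|_{(i)}\big(1+\|w_{i}(c,\cdot)\|_{L^{2}}+\|b_{i}\|_{L^{2}}\big)\leq K\alpha(c)\big\|1+|\Delta^{H}|\big\|_{(i)}.
\]
Backward induction proves \eqref{eq:size}. By the growth bounds in Assumption \ref{as:backward}, $|\Delta_{1}^{w}|\leq K_{z}\alpha$, and both $|\sigma_{i}^{w}(U_{i}(c',c))|$ and $|\sigma_{i}^{b}(U_{i}(c',c))|$ are at most $K_{z}(\alpha(c')\alpha(c)+|w_{i}(c',c)|)$. The remaining claims follow by taking $L^{1}$ or $L^{2}$ norms in one variable.
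\end{proof}

\subsection{Proof of Lemma \ref{lem:perturb}}

\begin{proof}
Both families of signals satisfy \eqref{eq:size}. At the arguments $U_{i}(c',c)$ and $U_{i}'(c',c)$ we therefore have $\mathsf{h}\leq K_{z}\alpha(c')$ and $\mathsf{d}\leq K_{z}\alpha(c)$. The $L^{2}$ norm of $\mathsf{w}$ in either variable is at most $K$ times the value of $\alpha$ at the other variable.

\paragraph{Step 1: Forward pass.}
We have $|\delta H_{1}|\leq K_{z}D$. For $i\geq2$, Assumption \ref{as:forward} and the Cauchy--Schwarz inequality give
\[
|\delta H_{i}(c)|\leq K\alpha(c)\|\delta H\|_{(i-1)}+K_{z}D(c)+r(c).
\]
By induction $\|\delta H\|\leq K_{z}\Gamma$, and \eqref{eq:pertH} follows. Only the defect in \eqref{eq:forward} was used. From \eqref{eq:pertH} we also get
\begin{equation}\label{eq:v}
\alpha\,(1\wedge|\delta H|)\leq K_{z}v.
\end{equation}

\paragraph{Step 2: Backward pass.}
The growth bound gives $|\delta\sigma_{i-1}^{H}|\leq K\mathsf{d}\mathsf{w}$. Use this when $|\delta g|>1$ or $|\delta h|>1$, and use the Lipschitz bound otherwise. In all cases,
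\[
|\delta\sigma_{i-1}^{H}|\leq K\mathsf{w}|\delta\Delta|+K\mathsf{d}(|\delta w|+|\delta b|)+K\mathsf{d}\mathsf{w}(1\wedge|\delta g|)+K\mathsf{d}\mathsf{w}(1\wedge|\delta h|).
\]
Fix $c'\in\Omega_{i-1}$ and integrate over $c\in\Omega_{i}$. By the Cauchy--Schwarz inequality and \eqref{eq:v}, the four terms contribute at most
\[
K\alpha(c')\|\delta\Delta^{H}\|_{(i)},\qquad K_{z}(D(c')+\|D\|),\qquad K_{z}\alpha(c')\|v\|,\qquad K_{z}v(c').
\]
Adding the defect, we obtain
\[
|\delta\Delta_{i-1}^{H}|\leq K\alpha\|\delta\Delta^{H}\|_{(i)}+K_{z}(D+r+v+\alpha G).
\]
Since $|\delta\Delta_{L}^{H}|\leq K|\delta H_{L}|\leq K_{z}\Gamma$, backward induction gives $\|\delta\Delta^{H}\|\leq K_{z}G$. So the function $s=|\delta H|+|\delta\Delta^{H}|+D$ is at most $K_{z}(D+r+v+\alpha G)$. In particular,
\begin{equation}\label{eq:s}
\|s\|\leq K_{z}G,\qquad s\leq K_{z}\big(\alpha(D+r)+\alpha^{2}G\big).
\end{equation}

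\paragraph{Step 3: Updates.}
We have $|\delta\Delta_{1}^{w}|\leq K_{z}s$. For $\sigma\in\{\sigma_{i}^{w},\sigma_{i}^{b}\}$, Assumption \ref{as:backward} gives
\[
|\sigma(U_{i}(c',c))-\sigma(U_{i}'(c',c))|\leq K_{z}\big(\alpha(c)s(c')+\alpha(c')s(c)+|\delta w_{i}(c',c)|\big).
\]
The $L^{2}$ norm of the right-hand side in one variable is at most $K_{z}(\alpha\|s\|+s)$, evaluated at the other variable. Including the defect in \eqref{eq:bias}, we get $N(\Delta-\Delta')\leq K_{z}(\alpha\|s\|+s)+r$. Together with \eqref{eq:s}, this proves \eqref{eq:pertD}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:apriori}}

\begin{proof}
Apply Lemma \ref{lem:size} with $\alpha=1+N(W(s))$. Then \eqref{eq:MF} and Minkowski's inequality give
\[
1+N(W_{t}^{*})\leq a+K\int_{0}^{t}\big(1+N(W_{s}^{*})\big)\,ds.
\]
The left-hand side is finite at almost every neuron. Gronwall's inequality yields $1+N(W_{T}^{*})\leq Ka$, so Lemma \ref{lem:size} applies with $\alpha=Ka$. This gives \eqref{eq:size} and the entrywise bound $|\Delta(z;W(t))|\leq K_{z}(B+|W(t)|)$. Gronwall's inequality at each entry now gives $W_{T}^{*}\leq KB$, and the other two entrywise bounds follow.

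The bound $N(B)\leq Ka$ follows from $\|a\|\leq R$. It implies $N(W(t)-W(s))\leq Ka|t-s|$. The Lipschitz bound on $H$ is then \eqref{eq:pertH} with $r=0$.
\end{proof}

\section{Remaining proofs for Section \ref{sec:main}}\label{app:main}

We use the discrete Gronwall inequality in the following form. If $x_{k}\leq f_{k}+\sum_{l<k}\beta_{l}x_{l}$, where $\beta_{l}\geq0$ and $f_{k}\geq0$ is non-decreasing, then $x_{k}\leq f_{k}\exp(\sum_{l<k}\beta_{l})$. Each label has law $P_{i}$, and each pair of labels from adjacent layers has law $P_{i-1}\times P_{i}$. So statements that hold almost everywhere on the MF ensemble hold almost surely at the labels.

\subsection{Proof of Proposition \ref{prop:stability}}

\begin{proof}
Choose $m$ at least as large as every exponent of $\Lambda$ in Lemmas \ref{lem:size}--\ref{lem:apriori}. We may assume that $\Xi\leq1$. Then $\|a\|$, $\|q\|$ and $\sum_{l<J}\omega_{l}$ are at most $K$. Let
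\[
A=4a+q\geq a+N(\bar{W}(0)).
\]
We have $\|A\|\leq K$. By Lemma \ref{lem:apriori}, $N(\bar{W}_{T}^{*})\leq KN(B)\leq K(A+a\|a\|)\leq KA$.

For $0\leq k\leq J$, define
\[
D_{k}=N\Big(\sup_{t\leq T,\ \lfloor t/\epsilon\rfloor\leq k}|\bW(\lfloor t/\epsilon\rfloor)-\bar{W}(t)|\Big),
\]
so that $\DT\leq\|D_{J}\|$. Let $k_{*}$ be the first $k$ with $\|D_{k}\|>1$, and let $k_{*}=J$ if there is none. It suffices to prove
\begin{equation}\label{eq:goal}
\|D_{k_{*}}\|\leq K_{2}\Xi.
\end{equation}
Indeed, either the left-hand side exceeds $1$, or $k_{*}=J$.

\paragraph{Step 1: A neuron stays comparable to its initial size.}
For $l<k_{*}$ we have $\|\bW(l)\|\leq1+\|\bar{W}_{T}^{*}\|\leq K$. Apply Lemma \ref{lem:size} with $\alpha=1+N(\bW(l))$. It shows that $u_{k}=1+N(\max_{l\leq k}|\bW(l)|)$ satisfies $u_{k}\leq A+K\sum_{l<k}\omega_{l}u_{l}$ for $k\leq k_{*}$. Hence
\begin{equation}\label{eq:cap}
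u_{k}\leq KA,\qquad D_{k}\leq KA\qquad(k\leq k_{*}).
\end{equation}

\paragraph{Step 2: Gronwall's inequality at each neuron.}
For $l<k_{*}$, apply Lemma \ref{lem:perturb} on the finite ensemble with $W=\bW(l)$, $W'=\bar{W}(t_{l})$, $z=z_{l}$, $\alpha=KA$, $D=D_{l}$ and $r=r_{l}$. The choice $D=D_{l}$ is allowed because $\lfloor t_{l}/\epsilon\rfloor=l$. The sampled MF signals satisfy \eqref{eq:size} by Lemma \ref{lem:apriori}. Write $\Gamma_{l},v_{l},G_{l}$ for the quantities in the lemma, and let $S_{k}=\sum_{l<k}\omega_{l}G_{l}$.

By the definition of $\mathcal{M}$,
\[
\bW(\lfloor t/\epsilon\rfloor)-\bar{W}(t)=\mathcal{M}(t)-\epsilon\sum_{l<\lfloor t/\epsilon\rfloor}\xi(l\epsilon)\big(\Delta(z_{l};\bW(l))-\bar{\Delta}_{l}\big).
\]
Take the entrywise supremum, apply $N$, and use \eqref{eq:pertD}. For $k\leq k_{*}$ this gives
\[
D_{k}\leq\mu+K\sum_{l<k}\omega_{l}\big(AD_{l}+Ar_{l}+A^{2}G_{l}\big)\leq KA^{2}(\nu+S_{k})+KA\sum_{l<k}\omega_{l}D_{l}.
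\]
Gronwall's inequality yields $D_{k}\leq KA^{2}e^{KA}(\nu+S_{k})$. Since $A\geq1$, there is a constant $\lambda'\geq2$ such that
\begin{equation}\label{eq:local}
A^{2}D_{k}\leq e^{\lambda'A}(\nu+S_{k})\qquad(k\leq k_{*}).
\end{equation}
No constant so far depends on $\lambda$ or $K_{1}$. We now fix $\lambda=5\lambda'$, and from here on constants may depend on $K_{1}$.

\paragraph{Step 3: Gronwall's inequality for the whole network.}
At a neuron with $q\leq a$ we have $A\leq5a$. At any other neuron $A\leq5q$. Therefore
\begin{equation}\label{eq:dichotomy}
\|A\wedge e^{\lambda'A}f\|\leq5\amp{f}+5\|q\|\qquad\text{for every }f\geq0.
\end{equation}
Combining \eqref{eq:cap}, \eqref{eq:local}, \eqref{eq:dichotomy} and \eqref{eq:Theta}, we obtain for $k\leq k_{*}$
\begin{equation}\label{eq:Dk}
\|D_{k}\|\leq K\|A\wedge A^{2}D_{k}\|\leq K\big(\amp{\nu}+\amp{S_{k}}+\|q\|\big)\leq K(\Xi+S_{k}).
\end{equation}
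Let $l<k_{*}$. Then $\Gamma_{l}\leq K(\Xi+S_{l})+\|r_{l}\|$. Moreover,
\[
v_{l}\leq K\big((A\wedge A^{2}D_{l})+(A\wedge A^{2}r_{l})+(A\wedge A^{2}\Gamma_{l})\big).
\]
The norm of the first term is bounded in \eqref{eq:Dk}. For the other two we use $A^{2}\leq e^{\lambda'A}$, \eqref{eq:dichotomy} and \eqref{eq:Theta}. The result is
\[
G_{l}\leq K\big(\Xi+S_{l}+\|r_{l}\|+\amp{r_{l}}\big).
\]
Multiply by $\omega_{l}$ and sum. By the definition of $\Xi$, we get $S_{k}\leq K\Xi+K\sum_{l<k}\omega_{l}S_{l}$ for $k\leq k_{*}$. Thus $S_{k_{*}}\leq K\Xi$, and \eqref{eq:Dk} gives \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moments}}

\begin{proof}
The condition $\rho\leq1$ implies $p\leq\nmin$ and $p\epsilon\leq1$. Let $|f|_{*}$ denote $\|f\|_{L^{501p}}$ under Assumption \ref{as:moment}, and $\|f\|_{\psi_{1}}$ under Assumption \ref{as:gauss}. In both settings Lemma \ref{lem:sampling} gives
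\begin{equation}\label{eq:S}
\M_{p}[\mathcal{S}f]\leq K\rho|f|_{*}.
\end{equation}
We write $\M_{p}^{i}$ for the $L^{p}$ norm conditional on the labels of layer $i$.

\paragraph{Step 1: Empirical norms.}
Under Assumption \ref{as:moment}, $\kappa$ has finite moments of all orders, by Jensen's inequality. Under Assumption \ref{as:gauss}, $\|\kappa\|_{\psi_{2}}\leq K$. So $|a^{2}|_{*}\leq|\kappa^{2}|_{*}\leq K$ on each layer, and \eqref{eq:S} gives
\begin{equation}\label{eq:norms}
\M_{p}\big[\|a\|^{2}-\|a\|_{P}^{2}\big]\leq K\rho,\qquad\M_{p}\big[\|a\|\big]\leq\M_{p}\big[\|\kappa\|\big]\leq K.
\end{equation}
The sum $\sum_{l}(\omega_{l}-\E\omega_{l})$ vanishes under Assumption \ref{as:gauss}. Under Assumption \ref{as:moment}, \eqref{eq:burkholder} bounds its $L^{p}$ norm by $K\epsilon\sqrt{J}\leq K\rho$.

\paragraph{Step 2: The term $\Theta$.}
Under Assumption \ref{as:moment}, the function $\kappa e^{\lambda a}$ has finite moments of all orders. Put
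\[
K_{1}^{2}=1+\|\kappa e^{\lambda a}\|_{P}^{2},\qquad V=\|\kappa e^{\lambda a}\|^{2}-\|\kappa e^{\lambda a}\|_{P}^{2}.
\]
Since $\amp{\kappa s}\leq s\|\kappa e^{\lambda a}\|$, we have $\Theta=0$ when $V\leq1$. Also $\Theta\leq\|a\|$ always. So $\Theta\leq\|a\||V|$. The Cauchy--Schwarz inequality and Lemma \ref{lem:sampling}, with $2p$ in place of $p$, give $\M_{p}[\Theta]\leq K\rho$.

Under Assumption \ref{as:gauss}, choose a constant $\beta>0$ such that $\int e^{2\beta a^{2}}dP_{i}\leq2$ for all $i$. For $s>0$, let $V_{s}=(a\wedge ae^{\lambda a}s)^{2}$. We use $e^{x}\leq1+xe^{x}$, and we bound the factor $V_{s}$ and the exponent $V_{s}$ by different entries of the minimum:
\[
\int e^{\beta V_{s}}\,dP_{i}\leq1+\beta s^{2}\int a^{2}e^{2\lambda a+\beta a^{2}}\,dP_{i}\leq e^{Ks^{2}}.
\]
By Chernoff's bound, the average of $V_{s}$ over a layer $i<L$ exceeds $(K+1)s^{2}/\beta$ with probability at most $e^{-n_{i}s^{2}}$. At the output neuron $V_{s}\leq Ks^{2}$. Hence there is a constant $K_{1}$ such that
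\[
\PP\big(\amp{\kappa s}>K_{1}s\big)\leq Le^{-\nmin s^{2}}\qquad\text{for all }s>0.
\]
If $\amp{\kappa s}\leq K_{1}s$, then $\amp{\kappa s'}\leq K_{1}\max(s,s')$ for every $s'\geq0$, and so $\Theta\leq K_{1}s$. Thus $\PP(\Theta>K_{1}s)\leq Le^{-\nmin s^{2}}$ for all $s>0$. It follows that $\M_{p}[\Theta]\leq K\sqrt{p/\nmin}\leq K\rho$.

\paragraph{Step 3: From single neurons to the network.}
Let $f\geq0$ be a random function on the neurons, and let $\theta\geq1$ be a number. We claim that
\begin{equation}\label{eq:transfer}
\M_{p}^{i}[f(j)]\leq\theta\rho\,\kappa(j)\ \text{ for all }i\text{ and }j\in[n_{i}]\qquad\Longrightarrow\qquad\M_{p}\big[\|f\|+\amp{f}\big]\leq K\theta\rho.
\end{equation}
On layer $i$, the functions $a$ and $\kappa$ are determined by the labels of that layer. The conditional Minkowski inequality in $L^{p/2}$ therefore gives
\[
\M_{p}^{i}\big[\|f\|_{(i)}\big]\leq\theta\rho\|\kappa\|_{(i)},\qquad\M_{p}^{i}\big[\|a\wedge e^{\lambda a}f\|_{(i)}\big]\leq\|a\wedge e^{\lambda a}\theta\rho\kappa\|_{(i)}\leq K_{1}\theta\rho+\Theta.
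\]
Take $L^{p}$ norms, use Steps 1 and 2, and sum over $i$. This proves \eqref{eq:transfer}. No union bound over neurons is involved, which is why $n_{\max}$ does not appear.

\paragraph{Step 4: The terms $q$ and $r_{l}$.}
Fix a neuron $j$ of layer $i$, with label $c$. Let $c'$ range over an adjacent layer. Write $w^{0}(c')$ for the initial weight joining $c$ and $c'$, and $B(c')=a(c)a(c')+|w^{0}(c')|$. The definitions of $a$ and $\kappa$ and the Cauchy--Schwarz inequality, in its $L^{p}$ or Orlicz form, give
\begin{equation}\label{eq:envelope}
|a(\cdot)B(\cdot)|_{*}\leq K\kappa(c),\qquad\big||w^{0}(\cdot)|^{2}\big|_{*}\leq a(c)\kappa(c).
\end{equation}
The adjacent layer is independent of layer $i$, of the data, and of the times $t_{l}$. So \eqref{eq:S} can be applied to it conditionally on all of these.

Let $\hat{s}$ and $s$ be the empirical and the MF $L^{2}$ norms of $w^{0}(\cdot)$. Since $s\leq a(c)$,
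\[
(\hat{s}-a(c))_{+}\leq\frac{|\hat{s}^{2}-s^{2}|}{a(c)}=\frac{\big|\mathcal{S}|w^{0}|^{2}\big|}{a(c)}.
\]
The value $q(j)$ is at most the sum of these terms over the adjacent layers. By \eqref{eq:S} and \eqref{eq:envelope},
\begin{equation}\label{eq:q}
\M_{p}^{i}[q(j)]\leq K\rho\,\kappa(j).
\end{equation}
Hence $\M_{p}[\|q\|]\leq K\rho$, by \eqref{eq:transfer}.

Next, $r_{l}(j)$ is a sum of at most three terms $|\mathcal{S}f|$, where $f$ is an MF integrand from \eqref{eq:forward}--\eqref{eq:bias}. By the growth bounds and Lemma \ref{lem:apriori}, each of them satisfies $|f(c')|\leq K_{z_{l}}a(c')B(c')$. Conditionally on $(z_{l},t_{l})$, the hypothesis of \eqref{eq:transfer} thus holds for $r_{l}$ with $\theta=K_{z_{l}}$. We apply \eqref{eq:transfer} under this conditioning, which does not affect the labels. Integrating over $(z_{l},t_{l})$ then gives
\begin{equation}\label{eq:r}
\M_{p}^{i}[\omega_{l}r_{l}(j)]\leq K\epsilon\rho\,\kappa(j),\qquad\M_{p}\big[\omega_{l}(\|r_{l}\|+\amp{r_{l}})\big]\leq K\epsilon\rho.
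\end{equation}
Since $J\epsilon\leq T$, the last term of $\Xi$ has $L^{p}$ norm at most $K\rho$.

\paragraph{Step 5: The term $\nu$.}
Condition on all the labels, and let
\[
d_{l}=\bar{W}(l\epsilon)-\bar{W}((l+1)\epsilon)-\epsilon\xi(t_{l})\bar{\Delta}_{l}.
\]
The $d_{l}$ are conditionally independent. They are centered by \eqref{eq:MF}, because $t_{l}$ is uniform. Lemma \ref{lem:apriori} gives $|d_{l}|\leq\epsilon K_{z_{l}}B$ entry by entry. With $k=\lfloor t/\epsilon\rfloor$,
\[
\mathcal{M}(t)=\big(\bar{W}(k\epsilon)-\bar{W}(t)\big)+\epsilon\sum_{l<k}\big(\xi(t_{l})-\xi(l\epsilon)\big)\bar{\Delta}_{l}+\sum_{l<k}d_{l}.
\]
At each entry, the suprema in $t$ of the first two terms have conditional $L^{p}$ norm at most $K\epsilon B$. For the third term we use \eqref{eq:burkholder} under Assumption \ref{as:moment} and \eqref{eq:bernstein} under Assumption \ref{as:gauss}. Its supremum has conditional $L^{p}$ norm at most $K(\sqrt{p\epsilon}+p\epsilon)B$. So each entry of $\mathcal{M}_{T}^{*}$ has conditional $L^{p}$ norm at most $K\rho B$.

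Let $j$ be a neuron of layer $i$. By Minkowski's inequality, the $L^{p}$ norm of $\mu(j)$ given all the labels is at most
\[
K\rho\,N(B)(j)\leq K\rho\Big(a(j)+q(j)+a(j)\sum_{i':\,|i'-i|=1}\|a\|_{(i')}\Big).
\]
The norms $\|a\|_{(i')}$ are independent of layer $i$. By \eqref{eq:norms} and \eqref{eq:q}, we get $\M_{p}^{i}[\mu(j)]\leq K\rho\,\kappa(j)$. By \eqref{eq:r}, the same bound holds for $\nu(j)$. Then \eqref{eq:transfer} gives $\M_{p}[\amp{\nu}]\leq K\rho$. All terms of $\Xi$ are now bounded.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:output} and \ref{cor:exponents}}

\begin{proof}[Proof of Corollary \ref{cor:output}]
We may assume that $\rho\leq1$. Fix a data point $z$. For a neuron $j$ of layer $i\geq2$, with label $c$, let
\[
f_{t}(c')=\phi_{i}\big(w_{i}(t,c',c),b_{i}(t,c),H_{i-1}(c')\big),\qquad\tilde{r}_{z}(j)=\sup_{t\leq T}|\mathcal{S}f_{t}|,
\]
where $H_{i-1}$ is the signal of $W(t)$ at $z$. Let $\tilde{r}_{z}=0$ on the first layer. By Assumption \ref{as:forward} and Lemma \ref{lem:apriori}, in the notation of \eqref{eq:envelope},
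\[
|f_{0}|\leq K_{z}aB,\qquad|f_{t}-f_{s}|\leq K_{z}aB|t-s|.
\]
The map $t\mapsto\mathcal{S}f_{t}$ is continuous. So $\tilde{r}_{z}(j)$ is at most $|\mathcal{S}f_{0}|$ plus the increasing limit of the variations of this map along the dyadic partitions of $[0,T]$. Apply \eqref{eq:S} and \eqref{eq:envelope} to each increment. By monotone convergence, $\M_{p}^{i}[\tilde{r}_{z}(j)]\leq K_{z}\rho\,\kappa(j)$. Hence $\M_{p}[\|\tilde{r}_{z}\|]\leq K_{z}\rho$, by \eqref{eq:transfer}.

On the event $K_{2}\Xi<1$, \eqref{eq:goal} shows that $k_{*}=J$ and $\|D_{J}\|\leq K_{2}\Xi$. By \eqref{eq:cap}, we can apply \eqref{eq:pertH} to $\bW(\lfloor t/\epsilon\rfloor)$ and $\bar{W}(t)$ for every $t\leq T$, with $\alpha=KA$, $D=D_{J}$ and $r=\tilde{r}_{z}$. At the output neuron it shows that the two outputs differ by at most $K_{z}(\|D_{J}\|+\|\tilde{r}_{z}\|)$. Whether or not this event occurs,
\[
1\wedge\mathscr{O}_{T}\leq K\Xi+\E_{Z}\big[K_{Z}\|\tilde{r}_{Z}\|^{2}\big]^{1/2}.
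\]
Minkowski's inequality gives $\M_{p}[1\wedge\mathscr{O}_{T}]\leq K\rho$. We conclude as in the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponents}]
We first show that
\begin{equation}\label{eq:initial}
\PP(\|\bW(0)\|>K)\leq2Le^{-\nmin}.
\end{equation}
Let $K_{0}$ bound the $\psi_{2}$ norms in Assumption \ref{as:gauss}, and let $V$ be the mean square of one block of $\bW(0)$. The block $b_{L}$ is deterministic and bounded. For every other block, $V$ is an average of means of $n'\geq\nmin$ independent terms. This is clear for $w_{1}$, $w_{L}$ and the biases. For a block $w_{i}$ with $1<i<L$ and, say, $n'=n_{i-1}\leq n_{i}$, we group the pairs $(j',j)$ by the residue of $j-j'$ modulo $n_{i}$, as in \cite{NP23}. Jensen's inequality gives $\E\exp(n'V/K_{0}^{2})\leq2^{n'}$, and so $\PP(V>2K_{0}^{2})\leq e^{-n'}$. A union bound over the blocks proves \eqref{eq:initial}.

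The backward induction in Step 3 of the proof of Theorem \ref{thm:existence} applies to the network, with sums in place of time integrals. Outside the event in \eqref{eq:initial}, it bounds $\|\max_{k\leq J}|\bW(k)|\|$ by a constant. Since $\|a\|_{\psi_{2}}\leq K$, Chernoff's bound also gives $\|a\|\leq K$ outside an event of probability $Le^{-\nmin}$. When both bounds hold, $\|\bar{W}_{T}^{*}\|\leq K\|B\|\leq K$. Raising the constant thresholds in these Chernoff bounds replaces each $e^{-\nmin}$ by $e^{-2\nmin}$, and $3Le^{-2\nmin}\leq2Le^{-\nmin}$. So there is a constant $K_{3}\geq1$ with
\[
\PP(\DT\geq K_{3})\leq2Le^{-\nmin}.
\]
Now let $u=\sqrt{K(\nmin^{-1}+\epsilon)\log(2/\delta)}$, with $K$ as in Theorem \ref{thm:main}(2). If $u\leq1$, that theorem gives $\PP(\DT\geq K_{3}u)\leq\delta$. If $u>1$, the last display gives $\PP(\DT\geq K_{3}u)\leq2Le^{-\nmin}$. This proves \eqref{eq:exponents}.
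\end{proof}

\end{document}
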